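# Unbiased but Divergent: The Limits of Exact Differentiation in Queuing Network Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable simulators of multi-class queuing networks smooth the choice of the next event, on the grounds that the exact sample-path derivative is biased. We show that removing the bias does not remove the difficulty. Under a work-conserving softmax policy with capacity sharing, the unsmoothed derivative is unbiased at every finite horizon, for every network with independent, continuous workloads of finite mean. It is nevertheless destroyed by a conservation law: a time lag between two job streams is preserved in expectation, while work conservation erases or reverses it on individual paths.

For exponential workloads we draw three consequences. In every closed network of two routes that share a server, each visit at least two servers, and together hold at least three jobs, the variance grows exponentially along a sequence of horizons, **whatever the policy's scores**. At every load below one, there is a stable open two-server network with deterministic routing in which the time-averaged estimate is almost surely unbounded, although its mean converges to the true gradient. Finally, two processor-sharing servers with three or more circulating jobs are chaotic. In contrast, the exact derivative is strongly consistent for soft priority policies on subcritical Markovian networks without feedback.

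## 1 Introduction

Che, Dong and Namkoong [4] train scheduling policies by back-propagating through a discrete-event simulation. Their method has three ingredients: servers may split their capacity among queues, a work-conserving softmax determines the split, and the backward pass smooths the selection of the next event. The third ingredient introduces bias. They accept it because infinitesimal perturbation analysis (IPA), the exact derivative of the sample path, is known to be biased in general multi-class networks.

This leaves a basic question. Could a suitable policy architecture make smoothing unnecessary? One would then have an exact gradient, computed from samples alone, with no temperature to tune.

The first two ingredients do remove the bias. We show that the resulting estimator still fails, and that no choice of scores repairs it.

- **Exactness.** Unsmoothed auto-differentiation is unbiased at every finite horizon, given independent continuous workloads with finite means (Theorem 1). In Markovian networks without feedback, it is also consistent under soft priority (Proposition 1).
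- **A general obstruction.** Consider a closed Markovian network with two interfering routes, in the sense of Assumption 1. Under every work-conserving softmax policy, the variance explodes. Single-run estimates of the two routes' log-throughput derivatives cannot converge to different values (Theorem 2). The explosion persists, at every load, in open networks whose jobs repeat their routes often enough (Corollary 1).
- **Divergence in stable open networks.** The estimate can get worse as the run gets longer. This happens under equal splitting in a two-server re-entrant network. For every work-conserving softmax policy, it happens in a four-queue network with enough feedback (Theorem 3). A likelihood-ratio estimator converges at the usual rate in both.
- **Chaos in a product-form network.** With two exponential processor-sharing servers and at least three circulating jobs, the exact gradient is almost surely exponentially large along a sequence of horizons (Theorem 4).

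The mechanism is simple. Delay one job stream slightly relative to another. A martingale identity says that this lag cannot decay in expectation. Yet a particular short sequence of events erases or reverses the lag, for reasons that depend only on work conservation. The expectation must then be maintained by paths on which the lag is amplified.

These results concern the exact derivative. They are not statements about the smoothed estimator of [4], or about the re-entrant instances tested there.

Section 2 reviews related work and Section 3 sets up the model. Section 4 gives the positive results, Section 5 the general obstruction, and Section 6 the almost sure results. Section 7 concludes. Proofs are in the Appendix.

## 2 Related Work

**Perturbation analysis.** Glasserman [7] showed that IPA is unbiased when events commute and do not interrupt one another. Theorem 1 applies his principle, using the observation that a softmax never interrupts a job. Wolf and Anderson [18] exploit the same principle for chemical reaction networks. Sufficient conditions for steady-state consistency appear in [8]. Theorem 3 shows that unbiasedness at every horizon does not imply consistency, even when the process and its derivative regenerate in cycles with exponential moments.

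**Multi-class networks.** The closest earlier results are those of Cao [2] and Heidelberger, Cao, Zazanis and Suri [10], who exhibit multi-class systems in which IPA gives wrong answers. The idea of testing IPA against the throughputs of different streams comes from that work. Those examples have discontinuous sample paths. Our paths are Lipschitz in the parameter and our estimator is unbiased.

**Exploding gradients.** Chaos is a known obstacle to differentiable simulation in continuous control [12, 13, 14]. Deterministic queuing and switched-flow systems can also behave erratically [3, 17]. Our networks are stochastic and geometrically ergodic. We use Furstenberg's theorem [6], and the idea, familiar from Kesten [11], that random products create heavy tails. Lemma 1 is a relative of the intertwining identities for birth–death processes in [5].

**Likelihood ratios.** Estimators that use the transition law [9, 15, 16] do not propagate a perturbation along the path. They are not subject to our obstruction.

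## 3 Discrete-Event Model and the Exact Gradient

### 3.1 The Scheduling Problem

There are $n$ queues. Queue $j$ belongs to one server, has service rate $\mu_j>0$, and serves its jobs in order of arrival. A finished job moves to another queue or leaves, according to a Markovian routing rule. Given the queue lengths $x$, queue $j$ receives the share

$$u_j(x)=\frac{e^{\nu_j(x)+\theta_j}\,1\{x_j>0\}}{\sum_{l\text{ at the server of }j}e^{\nu_l(x)+\theta_l}\,1\{x_l>0\}} \tag{1}$$

of its server, with $0/0=0$. This is the work-conserving softmax of [4] under capacity sharing.

The scores $\nu$ are **arbitrary** real functions of the whole state, such as the output of a neural network. We differentiate in the output biases $\theta\in\mathbb R^n$, so our lower bounds also apply to any larger parameter vector containing them. The case $\nu=0$ is *soft priority*, and $\nu=0$, $\theta=0$ is *equal splitting*.

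Let $t_k$ be the time of the $k$th event and $x_k$ the state after it, with $t_0=0$ and $x_0$ fixed. For strictly positive holding costs $h$, set

$$\widehat J_N=\sum_{k<N}h^\top x_k\,(t_{k+1}-t_k),\qquad J_N=\mathbb E\widehat J_N,\qquad G_N=\nabla_\theta\widehat J_N .$$

The derivative holds the arrival times fixed, together with each queue's sequence of workloads and routing decisions. The **exact gradient** $G_N$ is what auto-differentiation returns when event selection is left unsmoothed. We write $\operatorname{Var}G_N=\mathbb E|G_N-\mathbb EG_N|^2$.

A network is *Markovian* if its workloads are independent unit exponentials and its external arrivals, if any, are independent Poisson processes. Open networks start empty, and for them we put $\bar J=\lim J_N/N$.

### 3.2 Propagating a Perturbation

Let $S_j(t)=\int_0^t u_j(x(s))\,ds$. Let $\partial$ denote the derivative in one coordinate of $\theta$, and put $z=\partial S$. Between events, $\dot z=\partial u(x)$. External arrivals leave $z$ unchanged.

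A completion at queue $j$ occurs when $S_j$ reaches a level fixed by the workloads. Its time therefore has derivative $-a$, where $a=z_j/u_j(x)$ is called its **advance**. If it takes the state from $x$ to $x'$, continuity of $S$ gives the update

$$z\ \mapsto\ Tz=z+\frac{z_j}{u_j(x)}\big(u(x')-u(x)\big). \tag{2}$$

Thus $z$ stays in the space $Z_x$ of vectors supported on nonempty queues. We will repeatedly use

$$Tu(x)=u(x'),\qquad Tz=z\ \text{ if } z_j=0. \tag{3}$$

Write $T_k$ for the update at event $k$, with $T_k$ the identity at an external arrival.

## 4 Gradient Estimation without Smoothing

**Theorem 1.** *Suppose the workloads are independent and positive, with continuous distributions and finite means. Suppose they are independent of routing and of the external arrival times, which are distinct and have finite means. Then for every network, every policy (1), and every $N$ and $\theta$,*
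$$\mathbb EG_N=\nabla J_N(\theta).$$

See Appendix A.1 for the proof. Without feedback, long runs also behave well.

**Proposition 1.** *Consider an open Markovian network under soft priority, with all nominal loads below one. Suppose the servers can be numbered so that jobs always move to higher-numbered servers. Then $G_N/N\to\nabla\bar J$ almost surely, with error $O(N^{-1/2})$ in probability.*

This covers the criss-cross network and the multi-class single-server queue. See Appendix A.2.

## 5 Why Do Exact Gradients Explode? A Conservation Law

In a *closed network*, the queues are partitioned into $K$ cyclic routes, each with at least two queues. A fixed positive number of jobs circulates on each route. All nonempty queues receive service, so a closed Markovian network is a finite irreducible chain. Let $\Theta_r$ be the long-run rate of completions on route $r$.

**Lemma 1 (conservation law).** *In a closed Markovian network there are linear functionals $\varphi^1_x,\dots,\varphi^K_x$ on each $Z_x$, with $\varphi^r_x(u(x))=\Theta_r$, such that*
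$$\varphi^r_{x_k}(T_k\cdots T_1z),\qquad k\ge0,$$
*is a martingale for every $x_0$ and $z\in Z_{x_0}$. No nontrivial linear combination of $\varphi^1,\dots,\varphi^K$ vanishes at every state.*

By (3), a common time shift of all routes is conserved on every path. The other $K-1$ conserved quantities correspond to lags between routes, and the lemma conserves them only in the mean.

Call a state **packed** if each route has all its jobs in one queue. In a packed state $Z_x$ has dimension $K$. Put $a_r=z_j/u_j(x)$, where $j$ is the occupied queue of route $r$, and define the **lag** $Y=a_1-a_2$.

**Assumption 1.** Route 1 has at least two jobs, and passes directly from a server $A$ to a different server $B$. Route 2 visits $A$ and some other server. Every further route visits some server other than $A$ and $B$.

With two routes, up to relabeling, this says only that they share a server, that each visits at least two servers, and that there are at least three jobs.

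**Lemma 2 (loss of the lag).** *Under Assumption 1, for every policy (1), there is a sequence of completions from a packed state $x_*$ back to itself whose updates multiply $Y$ by a number $m\le0$. If route 2 visits $B$, one can take $m<0$.*

The conflict between these lemmas gives the main result. Let $s^r_k$ be the time of the $k$th completion on route $r$. The pathwise estimate of $\partial\log\Theta_r$ is $g_k^r=\partial\log(k/s_k^r)$.

**Theorem 2.** *Consider a closed Markovian network satisfying Assumption 1, under any policy (1).*

*(a) Almost surely, if $g^1_k$ and $g^2_k$ both have finite limits, then the limits are equal. They therefore cannot both be strongly consistent when $\partial(\Theta_1/\Theta_2)\neq0$.*

*(b) The exact gradient of the holding cost satisfies*
$$\limsup_{N\to\infty}\frac1N\log\operatorname{Var}G_N>0 .$$

See Appendices A.3–A.5. Part (a) says that a single run cannot measure the trade-off between two streams, which is what scheduling controls.

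**Example 1.** Let two routes alternate between two unit-rate servers, with two jobs on route 1 and one on route 2. Then $\Theta_1+\Theta_2$ does not depend on $\theta$. Also $\Theta_2<1$, and $\Theta_2\to1$ as both biases of route 2 tend to infinity. The analytic function $\Theta_1/\Theta_2$ is thus nonconstant, and part (a) gives inconsistency for almost every $\theta$.

To open such a network, let jobs enter route $r$ at Poisson rate $\varepsilon\lambda_r>0$ and leave after each lap with probability $\varepsilon$. The nominal loads do not depend on $\varepsilon$.

**Corollary 1.** *Suppose two routes share a server and each visits at least two servers. For every policy (1) there is $\varepsilon_0>0$ such that the conclusion of Theorem 2(b) holds in the opened Markovian network, for all $\varepsilon<\varepsilon_0$ and all nominal loads below one.*

## 6 Almost Sure Divergence: Case Studies with Two Servers

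An estimator with large variance might still converge on typical runs. We now show that this too can fail. The following networks are Markovian, with two unit-rate servers $A$ and $B$, each at load $\rho$.

- **Re-entrant network.** Short jobs arrive at rate $\alpha$ and visit $A$, then $B$. Long jobs arrive at rate $(\rho-\alpha)/L$ and make the trip $A,B$ exactly $L$ times. Each visit has its own queue, so routing is deterministic, as in [4].
- **Four-queue network.** This is Example 1 opened with exit probability $\varepsilon$, with $\lambda_1+\lambda_2=\rho$.

**Theorem 3.** *Let $0<\rho<1$, and consider either*

*(i) the re-entrant network under equal splitting, with $\alpha>0$ small enough and then $L$ large enough; or*

*(ii) the four-queue network under any policy (1), with $\varepsilon$ below a threshold that depends only on the policy.*

*The network is geometrically ergodic and $\mathbb EG_N/N\to\nabla\bar J$. Nevertheless, for some $\delta>0$,*
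$$\limsup_{N\to\infty}\ N^{-\delta}\,\Big|\frac{G_N}{N}\Big|=\infty\qquad\text{almost surely.}$$
*The regenerative likelihood-ratio estimator of $\nabla \bar J$ has error $O(N^{-1/2})$ in probability.*

See Appendix A.6. In case (ii) with equal holding costs, the job counts at the two servers form a Jackson network whose law does not depend on $\theta$. The true gradient is then exactly zero, and its unbiased estimate is unbounded.

Assumption 1 excludes networks in which every job has its own route. Under equal splitting these are the classical processor-sharing networks [1]. They offer no escape.

**Theorem 4.** *Let $K\ge3$ routes, each holding one job, alternate between two servers. Assume exponential workloads and equal splitting. Then the products $T_N\cdots T_1$ have a positive Lyapunov exponent, and*
$$\limsup_{N\to\infty}\frac1N\log|G_N|>0\qquad\text{almost surely.}$$

See Appendix A.7.

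## 7 Conclusion

A work-conserving softmax makes the sample cost of a multi-class network continuous, and its exact derivative unbiased. In Markovian networks where streams meet repeatedly, that derivative can still be unusable. In the closed networks of Theorem 2 this is so for every choice of scores. Smoothing thus faces a second problem besides discontinuity: the multiplicative growth of lags.

Three questions remain.

- Our exponents are not explicit. How many laps does it take for the instability to appear in practice?
- Lemma 2 holds for all workload distributions, but our proof of Lemma 1 uses exponential ones. How far does Theorem 2(b) extend?
- What is the best trade-off between bias and variance for estimators that damp the lag using samples alone?

## References

1. F. Baskett, K. M. Chandy, R. R. Muntz and F. G. Palacios. Open, closed, and mixed networks of queues with different classes of customers. *J. ACM*, 1975.
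2. X.-R. Cao. First-order perturbation analysis of a simple multi-class finite source queue. *Performance Evaluation*, 1987.
3. C. Chase, J. Serrano and P. J. Ramadge. Periodicity and chaos from switched flow systems. *IEEE Trans. Automatic Control*, 1993.
4. E. Che, J. Dong and H. Namkoong. Differentiable discrete event simulation for queuing network control. arXiv:2409.03740, 2024.
5. D. Chafaï and A. Joulin. Intertwining and commutation relations for birth–death processes. *Bernoulli*, 2013.
6. H. Furstenberg. Noncommuting random products. *Trans. Amer. Math. Soc.*, 1963.
7. P. Glasserman. *Gradient Estimation via Perturbation Analysis*. Kluwer, 1991.
8. P. Glasserman, J.-Q. Hu and S. G. Strickland. Strongly consistent steady-state derivative estimates. *Probab. Engrg. Inform. Sci.*, 1991.
9. P. W. Glynn. Likelihood ratio gradient estimation for stochastic systems. *Comm. ACM*, 1990.
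10. P. Heidelberger, X.-R. Cao, M. A. Zazanis and R. Suri. Convergence properties of infinitesimal perturbation analysis estimates. *Management Science*, 1988.
11. H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Math.*, 1973.
12. L. Metz, C. D. Freeman, S. S. Schoenholz and T. Kachman. Gradients are not all you need. arXiv:2111.05803, 2021.
13. P. Parmas, C. E. Rasmussen, J. Peters and K. Doya. PIPPS: Flexible model-based policy search robust to the curse of chaos. *ICML*, 2018.
14. H. J. T. Suh, M. Simchowitz, K. Zhang and R. Tedrake. Do differentiable simulators give better policy gradients? *ICML*, 2022.
15. J. Wang and C.-H. Rhee. Unbiased derivative estimation for stationary mean of parameterized Markov chains. arXiv:2606.11487, 2026.
16. R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.
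17. W. Whitt. Large fluctuations in a deterministic multiclass network of queues. *Management Science*, 1993.
18. E. S. Wolf and D. F. Anderson. Hybrid pathwise sensitivity methods for discrete stochastic models of chemical reaction systems. *J. Chem. Phys.*, 2015.

## Appendix A Proofs

Positive constants $c,C$ may depend on the network and policy, but not on the horizon.

### A.1 Proof of Theorem 1

Discard all external arrivals after the $N$th. This leaves $\widehat J_N$ unchanged and makes the state space finite. On a ball of parameters, the shares are then Lipschitz in $\theta$, and every nonempty queue has share at least some $\eta>0$.

Run two parameters $\theta,\theta'$ on the same inputs, and match the $k$th completions at queue $j$ in the two runs. Order the matched pairs by the earlier of their two times, $s_1\le s_2\le\cdots$. Let $d_q$ be the gap between the two times of pair $q$, and let $\Delta_q=d_1+\dots+d_q$. The states agree outside these gaps, so
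$$|S(s_q)-S'(s_q)|_\infty\le C|\theta-\theta'|s_q+\Delta_{q-1}.$$

Suppose pair $q$ is the $k$th completion at $j$. In the leading run, $k$ jobs entered $j$ strictly before $s_q$. In the other run, $k$ jobs have therefore entered by time $s_q+\Delta_{q-1}$. From then until its $k$th completion, that queue is nonempty and has share at least $\eta$. Hence
$$d_q\le\Delta_{q-1}+\eta^{-1}\big(C|\theta-\theta'|s_q+\Delta_{q-1}\big).$$
Here $C$ and $\eta$ may depend on $N$.

Say $t_N\le t_N'$. At most $2N+2n$ pairs have $s_q\le t_N$, so their gaps sum to some $\Delta\le C_Nt_N|\theta-\theta'|$. The states agree on $[0,t_N]$ outside a set of length $\Delta$, and $t_N'\le t_N+\Delta$. It follows that
$$|\widehat J_N(\theta)-\widehat J_N(\theta')|\le C_N'\,t_N|\theta-\theta'|.$$
In an open network, $t_N$ is at most the $N$th arrival time. In a closed network, it is at most the total processing time of the first $N$ workloads of all queues. Both bounds are integrable and independent of $\theta$.

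For fixed $\theta$, ties have probability zero. Indeed, a tie involves some completion. Condition on all other inputs and run the network with that workload set to infinity. Only countably many values of the workload make its completion coincide with another event.

The order of events is therefore locally constant in $\theta$, almost surely, and $\widehat J_N$ is differentiable at $\theta$. Dominated convergence completes the proof. ∎

### A.2 Regeneration and Proof of Proposition 1

In an open Markovian network, let $W_i(x)$ be the expected remaining processing time at server $i$ of all jobs now in the network. A *cycle* runs between successive entrances to the empty state.

**Lemma 3.** *Suppose all nominal loads $\rho_i$ are below one. Suppose there are weights $w_i>0$ and $\beta<1$ such that $w_iW_i\le\beta\max_l w_lW_l$ whenever server $i$ is idle. Then the network is geometrically ergodic, and the duration and number of events of a cycle have exponential moments. Moreover $\nabla J_N/N\to\nabla\bar J$, and the regenerative likelihood-ratio estimator has error $O(N^{-1/2})$ in probability.*

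*Proof.* The process $W_i$ has bounded jumps and drift $\rho_i-1\{i\text{ busy}\}$. Put $V=\sum_i e^{\eta w_iW_i}$ with $\eta$ small. A busy server's term has drift at most $-c$ times itself. An idle server's term is at most $V^\beta$. Thus $V$ has drift at most $-c'V+C$. The empty state is reachable from every state, so the Foster–Lyapunov criterion gives the first claims.

Let $\sigma$, $\tau$, $F$ and $U$ be a cycle's number of events, duration, cost and score, the score being the gradient of its log-likelihood. Since $|\nabla\log u_j|$ is bounded, the likelihood ratio between $\theta'$ and $\theta$ is at most $e^{C|\theta'-\theta|(\sigma+\tau)}$. We may therefore differentiate $\bar J=\mathbb EF/\mathbb E\sigma$ to get
$$\nabla\bar J=\mathbb E[(F-\bar J\sigma)U]/\mathbb E\sigma .$$
Replacing expectations by averages over cycles gives the stated estimator and rate.

Finally, $\nabla J_N$ is the covariance of $\widehat J_N$ with the score of the first $N$ events. Both are regenerative sums with all cycle moments finite. Their covariance divided by $N$ converges to the same expression. ∎

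*Proof of Proposition 1.* If server $i$ is idle, all its remaining work is upstream, so $W_i\le C\max_{l<i}W_l$. Lemma 3 applies with rapidly decreasing weights.

Let $\|z\|_i$ be the sum of $|z_j|$ over the queues of server $i$. Under soft priority, a completion at $i$ changes the shares there only if it empties its queue $j$. In that case (2) sets $z_j$ to zero and distributes it over the other queues of $i$, with nonnegative weights of sum at most one. So the completion cannot increase $\|z\|_i$.

A job arriving from server $l<i$ adds at most $C\|z\|_l$. Between events, $\|z\|_i$ grows at a bounded rate. Since $z=0$ in the empty state, induction over the servers gives $|z|\le(C\sigma)^n\tau$ throughout a cycle.

The cycle contributions to $G_N$ are thus i.i.d., and the sums of their absolute increments have all moments. So $G_N/N$ converges almost surely and in $L^1$, and satisfies a central limit theorem. Theorem 1 and Lemma 3 identify the limit. ∎

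### A.3 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $x^j$ be the state after a completion at a nonempty queue $j$. Poisson's equation for the finite irreducible chain provides a function $V^r$ such that
$$D^r_j(x)=1\{j\in r\}+V^r(x^j)-V^r(x)\quad\text{satisfies}\quad\sum_j\mu_ju_j(x)D_j^r(x)=\Theta_r$$
for all $x$. Define $\varphi^r_x(z)=\sum_j\mu_jD^r_j(x)z_j$, so that $\varphi^r_x(u(x))=\Theta_r$. We drop the superscript $r$.

Let $T^j$ be the update for a completion at $j$. Write $z=au(x)+w$, with $a=z_j/u_j(x)$ and $w_j=0$. By (3),
$$\varphi_{x^j}(T^jz)-\varphi_x(z)=\sum_{l\ne j}\mu_l\big[D_l(x^j)-D_l(x)\big]\Big(z_l-\frac{u_l}{u_j}z_j\Big),$$
where $u=u(x)$ and sums run over queues nonempty in $x$. Multiplying by the rate $\mu_ju_j$ and summing over $j$ gives
$$\sum_{j\neq l}\mu_j\mu_l\big[D_l(x^j)-D_l(x)\big](u_jz_l-u_lz_j).$$
Completions at $j$ and $l$ commute, so the bracket is symmetric in $(j,l)$. The last factor is antisymmetric. The sum is zero, which is the martingale property.

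Suppose $\sum_rc_r\varphi^r$ vanishes at every state. Then $\sum_rc_rD^r_j(x)=0$ for all $x$ and nonempty $j$. Sum this identity around a loop in which only route $r$ moves. The $V$ terms telescope, leaving $c_r=0$. ∎

*Proof of Lemma 2.* Only routes 1 and 2 will move. Their coordinates then evolve autonomously under (2), so we ignore the others. Between packed states, this two-dimensional map sends $u$ to $u$. It therefore multiplies $Y$ by a scalar, and we may compute modulo multiples of $u$.

We first note a consequence of (3).

$(*)$ *If only one of the two routes moves between packed states, the multiplier is positive.*

For example, if route 1 moves, then $z-a_1u$ is unchanged. Its entry at the occupied queue $q$ of route 2 is $-u_qY$.

Let $j$ and $l$ be the consecutive queues of route 1 at $A$ and $B$. In $x_*$, pack route 1 at $j$ and route 2 away from $A$, at $B$ if it visits $B$. Pack every other route away from both servers. Start with $z$ equal to minus the coordinate vector of route 2, so that $Y>0$. List coordinates in the order ($j$, $l$, occupied queue of route 2).

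1. Move one job from $j$ to $l$. This leaves $z$ unchanged. Now $u_j=1$ and $u_l=b\le1$, with $b<1$ if route 2 sits at $B$. Modulo $u$ and up to a positive factor, $z=(1,b,0)$.
2. Move route 2 until it is packed at $A$. This leaves $z$ unchanged. Now $u=(s,1,1-s)$ for some $0<s<1$. Subtracting $u/s$ gives $z=(0,\ b-1/s,\ 1-1/s)$.
3. Move the remaining jobs from $j$ to $l$. Again $z$ is unchanged. The state is now packed with $u=(0,1,1)$, so $Y=b-1$.
4. Return route 1, and then route 2, to their starting queues.

By $(*)$, the total multiplier is a positive multiple of $b-1$. ∎

### A.4 From Perturbations to Policy Gradients

Condition on the sequence of events of a Markovian network. The holding times $H_k=t_{k+1}-t_k$ are then independent exponentials with bounded rates. For such a variable $H$ and fixed vectors $v\ne0$ and $b$,

$$\mathbb P(|vH+b|\le\epsilon|v|)\le C\epsilon,\qquad\text{and hence}\qquad \mathbb E|vH+b|^\gamma\ge c|v|^\gamma\quad(0<\gamma\le2). \tag{4}$$

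For $k<N$, let $p_{k,N}(z)$ be the advance of event $N$ produced by $z\in Z_{x_k}$ under the updates (2). It is zero if that event is an external arrival. By linearity,

$$\nabla t_N=-\sum_{k<N}H_k\,v_{k,N},\qquad (v_{k,N})_l=p_{k,N}\big(\partial_{\theta_l}u(x_k)\big). \tag{5}$$

The quantity $\Gamma_N=\max_k|v_{k,N}|$ depends only on the sequence of events.

Next, $G_{k+1}-G_k=h^\top x_k\,(\nabla t_{k+1}-\nabla t_k)$, and $\nabla t_{k+1}=0$ when $x_k=0$. Together with (4) and (5), this gives

$$|\nabla t_N|\le C\sum_{k\le N}|G_k|,\qquad \mathbb E|\nabla t_N|^2\ge c\,\mathbb E\Gamma_N^2 . \tag{6}$$

The likelihood-ratio formula gives $|\mathbb EG_N|=|\nabla J_N|=O(N^3)$. To prove the conclusion of Theorem 2(b), it thus suffices to show

$$\limsup_N N^{-1}\log\mathbb E\Gamma_N^2>0. \tag{7}$$

The next lemma says that the output biases excite every growing perturbation.

**Lemma 4.** *In a closed network, $\|T_N\cdots T_{k+1}\|\le CN^2\big(1+\max_{N'\le N}\Gamma_{N'}\big)$ for all $k<N$.*

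*Proof.* View $p=p_{k,N}$ as a vector, and put $\bar p_i=\sum_{l\text{ at }i}u_lp_l$. By (3), $\sum_i\bar p_i=p(u)=1$. Differentiating (1) gives $(v_{k,N})_l=u_l(p_l-\bar p_i)$ for $l$ at server $i$. Hence $|p_l-\bar p_i|\le C\Gamma_N$ for every nonempty $l$.

Go backward through a completion at $j$, from $p^+$ to $p^-=p^+\circ T$. By (3), $p^-_l=p_l^+$ for every $l\ne j$ that is nonempty before the event. Let $I$ be the set of servers owning such a queue. For $i\in I$ we get $|\bar p^-_i-\bar p_i^+|\le C\Gamma_N$.

At most one server outside $I$ is busy before the event. Since the averages sum to one, its average is $\sum_{i\notin I}\bar p_i^++O(\Gamma_N)$. Therefore
$$\sum_i|\bar p^-_i|\le\sum_i|\bar p^+_i|+C\Gamma_N .$$
As $p_{N-1,N}$ is bounded, $|p_{k,N}|\le C(1+N\Gamma_N)$. Finally, (2) gives
$$|T_N\cdots T_{k+1}z|\le|z|+C\sum_{k<N'\le N}|p_{k,N'}(z)|.\qquad∎$$

### A.5 Proofs of Theorem 2 and Corollary 1

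*Part (a).* By (3), a loop at $x_*$ in which only route $r$ moves acts as the identity, and its first completion has advance $a_r$. Form a pattern from one such loop for each of routes 1 and 2, then the loop of Lemma 2, then the two single-route loops again.

Almost surely, this pattern occurs infinitely often with duration at most one. During each such occurrence, the source term $\partial u$ contributes $O(1)$ to $z$.

If $g^r_k\to g^r$, a completion on route $r$ at time $t$ has advance $g^rt+o(t)$. So $Y=(g^1-g^2)t+o(t)$ both before and after the middle loop. Hence $g^1-g^2=m(g^1-g^2)$. Since $m\le0$, we get $g^1=g^2$.

*Part (b).* Suppose (7) fails, and write $P_N=T_N\cdots T_1$. Every state is reached with positive probability. Lemma 4 therefore gives $\mathbb E\|P_N\|^2\le e^{o(N)}$ from every initial state.

*Step 1: the mean excursion matrix is the identity.* Let $\sigma\ge1$ be the index of the next visit to $x_*$. It has geometric tails, so Cauchy–Schwarz gives $\sum_N\mathbb E[\|P_N\|;\sigma\ge N]<\infty$. Optional stopping in Lemma 1 is thus valid:
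$$\varphi_x^r(z)=\mathbb E_x\,\varphi^r_{x_*}(P_\sigma z).$$
A combination of the $\varphi^r$ that vanished at $x_*$ would vanish everywhere. So these $K$ functionals are independent on the $K$-dimensional space $Z_{x_*}$. Taking $x=x_*$, the excursion matrix $M=P_\sigma$ satisfies $\mathbb EM=I$.

*Step 2: every loop has all its eigenvalues equal to one.* Choose a basis in which all possible values of $M$ are block triangular, with each diagonal block an irreducible family. Let $R$ be one diagonal block. Then $\mathbb ER=I$.

For successive excursions and $0<s<1$,
$$\sum_q\mathbb E\big[s^{\sigma_1+\dots+\sigma_q}\|M_q\cdots M_1\|^2\big]\le\sum_Ns^N\,\mathbb E\|P_N\|^2<\infty .$$
The map $Q\mapsto\mathbb E[s^\sigma R^\top QR]$ thus has spectral radius at most one. It preserves the cone of positive semidefinite matrices. By the Perron–Frobenius theorem for cones, its spectral radius is an eigenvalue with an eigenvector $Q_s\succeq0$, which we scale to have trace one.

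Let $s\uparrow1$ along a sequence on which $Q_s\to Q$. Fatou's lemma gives
$$\mathbb E[R^\top QR]\preceq Q .$$
The kernel of $Q$ is then invariant under every value of $R$. By irreducibility, $Q$ is positive definite. In the norm it defines,
$$|z|^2+\mathbb E|Rz-z|^2=\mathbb E|Rz|^2\le|z|^2 .$$
So $R=I$ almost surely. Every loop at $x_*$ is a concatenation of excursions, and hence has only the eigenvalue one.

But $Y$ is a left eigenvector of the loop in Lemma 2, with eigenvalue $m\le0$. This contradiction proves (7). ∎

*Proof of Corollary 1.* Consider the closed network with two jobs on one of the given routes, one job on the other, and no other jobs. It satisfies Assumption 1, and hence (7).

With positive probability, the first three events of the open network are arrivals producing this population. Any subsequent sequence of $N$ closed-network events has at least $(1-C\varepsilon)^N$ times its closed-network probability. The constant is uniform over loads below one. The vectors $v_{k,N}$ along that sequence are the same in both networks. So (7) holds in the open network once $\varepsilon$ is small. ∎

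### A.6 Proof of Theorem 3

In both networks, $W_B=W_A$ when $B$ is idle. When $A$ is idle, $W_A\le(1-\kappa)W_B$, where $\kappa=1/L$ in case (i) and $\kappa=\varepsilon$ in case (ii). Lemma 3 applies with weights $1$ and $1-\kappa/2$. With Theorem 1, this proves everything except divergence.

**A criterion for divergence.** In each case we construct a finite, prefix-free set $\mathcal E$ of loops at a state $x_*$, none passing through the empty state. Their multipliers $m_e$ will satisfy

$$\sum_{e\in\mathcal E}\mathbb P(e)\,|m_e|>1. \tag{8}$$

We also give a fixed opening sequence from the empty state to $x_*$, and a fixed closing sequence, with the following property. Suppose a cycle begins with the opening sequence, loops $e_1,\dots,e_q$, and the closing sequence. Then in the last increment $G_{k+1}-G_k$, one holding time has a coefficient of size at least $c|m_{e_1}\cdots m_{e_q}|$.

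This suffices. By continuity, (8) remains true with $|m_e|^\gamma$ for some $\gamma<1$. Let $X$ be the largest value of $|G_{k+1}-G_k|$ in a cycle. By (4), for every $q$,
$$\mathbb EX^\gamma\ge c\Big(\sum_e\mathbb P(e)|m_e|^\gamma\Big)^q .$$
So $\mathbb EX^\gamma=\infty$. The values $X_i$ in successive cycles are i.i.d., and Borel–Cantelli gives $\limsup X_i/i^{1/\gamma}=\infty$. Cycles have finite mean length, so the theorem follows with $\delta=1/\gamma-1$.

**Case (i).** A lone long job keeps its advance from queue to queue.

*One encounter.* Suppose a short job arrives while one long job is present, and leaves before any other arrival. Start from $(z_\ell,z_s)=(1,0)$, for the long and short job respectively. The jobs are either together, with shares $1/2$, or apart, with shares $1$. Each completion before the exit switches between these situations, and (2) gives:

| Situation | Long job completes | Short job completes |
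|---|---|---|
| together | $(2z_\ell,\ z_\ell+z_s)$ | $(z_\ell+z_s,\ 2z_s)$ |
| apart | $(z_\ell/2,\ z_s-z_\ell/2)$ | $(z_\ell-z_s/2,\ z_s/2)$ |

The difference $z_\ell-z_s=1$ is preserved. Let $y=z_\ell+z_s$ when the jobs are together, and $y=z_\ell$ when they are apart. Initially $y=1$. A short completion leaves $y$ unchanged. A long completion adds $1$ if the jobs were together, and subtracts $1$ if they were apart. When the short job exits, the long job's advance is the final value $m$ of $y$.

Given that no arrival intervenes, each job is equally likely to complete next, in either situation. Fix the word recording which job completes at each step. Changing the starting situation reverses the sign of $m-1$. So the average of $|m|$ over the two starts is at least one for every word.

For the word (long, short, long, short), which has probability $1/16$, the two values are $3$ and $-1$. With a uniform start, therefore,
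$$\mathbb E|m|\ge1+\tfrac1{16}.$$

*Repeated encounters.* Call a *round* the wait for a short arrival, followed by an encounter. From either position of a lone long job, the encounter starts together with probability $1/2+O(\alpha)$.

Keep finitely many words, take $\alpha$ small, truncate the wait, and then take $L$ large. This gives, from either position, a finite set of rounds with
$$\sum\mathbb P(\text{round})\,|m|\ge1+\tfrac1{64}.$$
Each round has at most $\ell$ events, with $\ell$ independent of $L$.

*The loops.* Let $x_*$ be a lone long job in the first queue of its second lap. Concatenate rounds until at most $\ell+2$ of its visits remain. This takes at least $cL$ rounds. Let the job proceed alone to its last visit to $A$, which has probability at least $c$.

Now let a new long job arrive, which has probability at least $c/L$. Let the old job complete both its visits and leave, and then let the new job complete its first lap. By the table, the new job inherits the old job's advance, and the state is $x_*$ again. These loops have total weight at least $ce^{cL}/L$, which gives (8) for large $L$.

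*Opening and closing.* Open with a long arrival and then a short arrival. During the next holding time, the bias of the first long queue supplies the source $(1/4,-1/4)$. The completions long, short, short, long carry this to the advance $1/2$ at $x_*$. Close with a short arrival, whose advance is zero. The last holding time then has a derivative with the required coefficient.

**Case (ii).** First consider the closed network of Example 1. It has four packed states, and two states in which route 1 is split. Let $x_*$ have all three jobs at $A$, and let $m$ be the multiplier of $Y$ over one excursion from $x_*$. We claim that $\mathbb E|m|>1$. We may assume that it is finite.

The functional $\varphi=\Theta_2\varphi^1-\Theta_1\varphi^2$ vanishes on $u$. At a packed state it therefore equals $f(x)Y$ for some number $f(x)$.

While route 1 stays split, only route 2 moves, and two successive moves cancel by (3). The update up to the next packed state is thus bounded. By Lemma 1, $f(x)Y$ is a martingale along the successive packed states. Also $f\not\equiv0$, since otherwise optional stopping would make $\varphi$ vanish at the split states too.

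Index the successive packed states by $k$, and let $\sigma$ be the return to $x_*$. By $(*)$, any packed state leads to any other in at most two steps, with a positive multiplier. Starting from $Y_0=1$, this gives
$$\mathbb E\big[|m|;\ \sigma\in\{k+1,k+2\}\big]\ge c\,\mathbb E\big[|Y_k|;\ \sigma>k\big]\qquad(k\ge1).$$
So $\mathbb E[|Y_k|;\sigma>k]\to0$. The same holds from every other packed state, since each is reached from $x_*$ before $\sigma$ with a positive multiplier.

Optional stopping now shows that $f(x_*)\neq0$, and then that $\mathbb Em=1$. By Lemma 2 and $(*)$, some loop at $x_*$ has a negative multiplier. Hence so does some excursion, and $\mathbb E|m|>1$.

Choose a finite set $\mathcal E$ of excursions satisfying (8). Opening the network changes their probabilities by factors $1-O(\varepsilon)$, uniformly in the load. So (8) persists for small $\varepsilon$.

Open with three arrivals leading to $x_*$. There the shares are $(s,1-s)$, and the bias of route 1's queue at $A$ supplies the source $s(1-s)(1,-1)$. Its lag is one. Close with a lap of the route-2 job, followed by a completion on route 1. By (3), the last two events have advances $a_2$ and $a_1$. Their difference is the lag, which gives the required coefficient. ∎

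### A.7 Proof of Theorem 4

We use Furstenberg's theorem [6] in the following form. Let $M_1,M_2,\dots$ be i.i.d. in $SL(d,\mathbb R)$ with $\mathbb E\log\|M_1\|<\infty$. Suppose no probability measure on projective space is invariant under every matrix in their support. Then $q^{-1}\log\|M_q\cdots M_1\|$ converges almost surely to a positive constant.

Let $x_*$ have all jobs at $B$. We apply the theorem to the excursion matrices acting on $Z_{x_*}/\mathbb Ru(x_*)$, which has dimension $K-1$. Integrability holds because the updates are bounded and excursions have finite mean length.

*Determinant.* Index coordinates by jobs. When job $r$ moves, (2) has determinant $u_r(x')/u_r(x)$. This equals $\Phi(x)/\Phi(x')$, where $\Phi=n_A!\,n_B!$ and $n_A,n_B$ count the jobs at the two servers. Every loop therefore has determinant one. It fixes $u(x_*)$, so the same holds on the quotient.

*Shears.* Send job 1 to $A$, then job 2 to $A$, then job 1 back, then job 2 back. Subtract a multiple of $u$ so that initially $a_1=0$ and $a_2=s$. Put $s'=s(K-1)/K$.

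By (2), the four events have advances $0$, $s'$, $-s'$ and $0$. At the end,
$$a_1=-s,\qquad a_2=0,\qquad a_r\text{ has increased by }\frac{2s}{K-2}\quad(r\ge3).$$
On the quotient this is a nontrivial shear with fixed hyperplane $\{a_1=a_2\}$.

Under iteration, every direction outside that hyperplane converges to a direction inside it. By Poincaré recurrence, any invariant probability measure is supported on the hyperplane. The same holds for every pair of jobs, and these hyperplanes have no common direction in the quotient. So there is no common invariant measure, and the Lyapunov exponent is positive.

Lemma 4 now gives $\limsup N^{-1}\log\Gamma_N>0$ almost surely. By (4), (5) and Borel–Cantelli, $|\nabla t_N|\ge N^{-2}\Gamma_N$ for all large $N$. The first inequality in (6) completes the proof. ∎
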